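# PCA with Few Outliers: A Linear Exponent in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PCA with Outliers we are given $n$ points in $\mathbb R^d$ and must discard $k$ of them so that the rest lie as close as possible, in the least-squares sense, to an $r$-dimensional subspace. Fomin, Golovach, Panolan and Simonov solved this problem in time $n^{O(d^2)}$ and ruled out the exponent $o(d)$ under the Exponential Time Hypothesis (ETH). We show that only the number of outliers needs a superlinear exponent. For an integer input of bit size $N$, an optimal set of outliers can be found deterministically in time $(kd)^{O(d^3)}N^{O(d)}$. The algorithm is exact, works for every rank, and makes no assumption on the data. We also show that, under ETH, time $f(k,d)N^{o(d)}$ is impossible for every computable $f$. Thus the optimal exponent for few outliers is $\Theta(d)$.

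## 1 Introduction

**Problem statement and motivation.** Principal component analysis (PCA) fits an $r$-dimensional subspace to a set of points by minimizing the sum of squared distances. A handful of corrupted points can dictate the answer, so it is natural to let the algorithm discard some points. With the points as the rows of a matrix, this gives the following problem.

> **PCA with Outliers**
>
> *Input:* A matrix $M\in\mathbb Z^{n\times d}$ and integers $r$ and $k$.
>
> *Task:* Minimize $\|M-L-Z\|_F^2$ over real matrices $L,Z$ such that $\operatorname{rank}L\le r$ and $Z$ has at most $k$ non-zero rows.

Solving the problem means finding an optimal set of rows to discard. One ordinary PCA then gives $L$. Rational inputs are handled by scaling, and $N$ denotes the bit size of $M$.

**Related work.** Fomin, Golovach, Panolan and Simonov [10] reduced the problem to $n^{O(d\min(r,d-r))}=n^{O(d^2)}$ instances of PCA, by enumerating the orders in which distances to a subspace can rank the points. They also proved that ETH excludes time $f(d)N^{o(d)}$. Their hard instances have a large number of outliers. Bentert et al. [2] extended the enumeration method to projective clustering.

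Dahiya, Fomin, Panolan and Simonov [7] gave a $(1+\varepsilon)$-approximation in time $n^{O(r\log r/\varepsilon^2)}d^{O(1)}$, and faster algorithms when the outliers are assumed to be well separated from the inliers. Bicriteria approximations appear in [3, 8], and Hardt and Moitra [11] studied the noiseless case.

The preprint [12] announces time $n^{d+O(1)}$. Its proof describes the distance orders by a hyperplane arrangement in $\mathbb R^d$ with $n^{O(d)}$ cells. No such description exists in general. Indeed, let $Q$ project onto the orthogonal complement of the subspace. Comparing the distances of the two points $\mathbf e_i\pm(\mathbf e_j-t\mathbf e_i)$ compares $Q_{ij}/Q_{ii}$ with $t$. For $i\le d-r<j$, these ratios are local coordinates on the space of subspaces. So, for fixed $d$, a set of $n$ points can have $\Omega(n^{r(d-r)})$ distance orders.

To our knowledge, for $r\approx d/2$ every established exact algorithm for arbitrary inputs has exponent $\Omega(d^2)$ as soon as $k\ge d^2$.

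**Our results.** Let $\kappa=\min(k,n-k)$. We solve PCA with Outliers exactly in time
$$(\kappa d)^{O(d^3)}\cdot N^{O(d)}$$
(Theorem 1). This lowers the exponent from $O(d^2)$ to $O(d)$ whenever there are at most $n^{1/d^2}$ outliers, or at most that many inliers. We complement the algorithm with an ETH lower bound of $f(k,d)N^{o(d)}$ (Theorem 2), so the exponent of $N$ is optimal up to a constant factor. Our bound gives no improvement when outliers and inliers both form a constant fraction of the input. Unlike the arithmetic bound of [10], it is stated in the bit model.

The algorithm keeps a list of nearly optimal solutions. In each round it halves the tolerance and merges solutions whose cost functions are similar. The main work is to bound the length of the list. A nearly optimal solution cannot be improved much by exchanging an outlier with an inlier, and this separates different solutions by a margin. We show that, once $O(d)$ points are fixed, the separating surfaces are almost flat. A volume argument then bounds the number of solutions independently of $n$.

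Several tools are borrowed. Exchange conditions are classical in trimmed regression [13], and list trimming goes back to Ibarra and Kim [14]. We also use barycentric spanners [1] and a determinant potential of the kind used in online row sampling [6]. The lower bound encodes dense subgraphs as sets of vectors of low rank, as in [3, 11].

## 2 Algorithm for few outliers

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. A scalar added to a matrix stands for that multiple of the identity $I$. Powers of two may have negative exponents. Two positive functions are *$C$-comparable* if each is at most $C$ times the other. Positive definite matrices are compared as quadratic forms on the unit sphere.

**Proposition 1** (see [4, 9]).

(a) *Let $A$ be a symmetric $d\times d$ matrix. The minimum of $\langle A,Q\rangle$ over orthogonal projectors $Q$ of rank $q$ is the sum of the $q$ smallest eigenvalues of $A$. The sums of $q$ eigenvalues of $A$ form the spectrum of its additive compound. This is a symmetric matrix of order $\binom dq$ whose entries are signed sums of entries of $A$.*

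(b) *Let $P,P'$ be orthogonal projectors such that $D=P'-P$ has $\|D\|<1$. There are orthonormal vectors $y_1,\dots,y_m\in\operatorname{im}P$ and $u_1,\dots,u_m\in\ker P$, and numbers $\mathsf s_a,\mathsf c_a>0$ with $\mathsf s_a^2+\mathsf c_a^2=1$, such that*
$$y'_a=\mathsf c_ay_a+\mathsf s_au_a\in\operatorname{im}P',\qquad u'_a=\mathsf c_au_a-\mathsf s_ay_a\in\ker P',$$
*and $|D|:=(D^2)^{1/2}=\sum_a\mathsf s_a(u_au_a^T+y_ay_a^T)$.*

**Proposition 2** (folklore; see [1] for (b)).

(a) *In a normed space of dimension $m$, a ball of radius $R$ contains at most $(1+2R/\delta)^m$ points with pairwise distances at least $\delta$.*

(b) *Every finite set in $\mathbb R^m$ has a* spanner*: a subset of at most $m$ vectors such that each vector of the set is a linear combination of them with coefficients in $[-1,1]$.*

We need two consequences of the volume bound.

**Lemma 1.** *Let $0<\delta<1/2$. Consider finitely many positive functions from an $m$-dimensional space of continuous functions on a compact set. They can be colored with $\delta^{-O(m)}$ colors so that any two $(1/\delta)$-comparable functions of the same color are $(1+\delta)$-comparable.*

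*Proof.* Choose a maximal subfamily of *centers*, no two of which are $(1+\delta/3)$-comparable. Call two centers adjacent if they are $(2/\delta)$-comparable. In the norm $\max|f|/\phi$, the neighbors of a center $\phi$ have norm at most $2/\delta$ and pairwise distances at least $\delta^2/6$. Hence all degrees are $\delta^{-O(m)}$, and we color the centers greedily.

Give each function the color of a center that is $(1+\delta/3)$-comparable with it. Two $(1/\delta)$-comparable functions of the same color must have the same center, and $(1+\delta/3)^2\le1+\delta$. ∎

**Lemma 2.** *Let $\mathcal H$ be a family of $\kappa$-element sets, and let $\mathbf u_S$, $S\in\mathcal H$, be distinct points of an $m$-dimensional normed space. For $p\in S\in\mathcal H$, let $w_{p,S}>0$ and let $\xi_{p,S}$ be a linear functional of norm at most $C$. Let $0\le\delta\le1/(8\kappa C)$. Suppose that for all distinct $S,S'\in\mathcal H$, with $\Delta=\|\mathbf u_S-\mathbf u_{S'}\|$:*

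1. *$\xi_{p,S}(\mathbf u_S-\mathbf u_{S'})\ge w_{p,S}-\delta\Delta$ for every $p\in S\setminus S'$;*
2. *after possibly exchanging $S$ and $S'$, some $p\in S\setminus S'$ has $w_{p,S}\ge\Delta/C$.*

*Then $|\mathcal H|\le(1+4\kappa C^2)^m$.*

*Proof.* Define
$$\Phi_p(\mathbf u)=\max\Big\{0,\ \max_{S\ni p}\big(w_{p,S}+\xi_{p,S}(\mathbf u-\mathbf u_S)-\delta\|\mathbf u-\mathbf u_S\|\big)\Big\}.$$
If $p\notin S$, then $\Phi_p(\mathbf u_S)=0$ by the first assumption, and we put $\hat\xi_{p,S}=0$. If $p\in S$, then $\Phi_p(\mathbf u_S)\ge w_{p,S}$, and we let $\hat\xi_{p,S}$ be the functional in a term attaining the maximum at $\mathbf u_S$. In both cases the triangle inequality gives
$$\hat\xi_{p,S}(\mathbf u_S-\mathbf u_{S'})\ge\Phi_p(\mathbf u_S)-\Phi_p(\mathbf u_{S'})-\delta\Delta .$$
Therefore $(\hat\xi_{p,S}-\hat\xi_{p,S'})(\mathbf u_S-\mathbf u_{S'})$ is always at least $-2\delta\Delta$. For $p\in S\setminus S'$ it is at least $w_{p,S}-\delta\Delta$.

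Put $\Xi_S=\sum_{p\in S}\hat\xi_{p,S}$. Summing over $p\in S\cup S'$ gives $\|\Xi_S-\Xi_{S'}\|\ge1/C-4\kappa\delta\ge1/(2C)$. Since $\|\Xi_S\|\le\kappa C$, Proposition 2(a) finishes the proof. ∎

### 2.2 Algorithm

We assume $M\ne0$, $\kappa\ge1$ and $1\le r<d$, since the other cases are trivial. Let $x_1,\dots,x_n$ be the rows of $M$, written as columns, and let $\Omega=\|M\|^2$.

A *solution* is a $\kappa$-element set $S\subseteq\{1,\dots,n\}$. Its cost function is defined on the set $\mathcal G$ of orthogonal projectors of rank $q$ by
$$c_S(Q)=\langle A,Q\rangle-\sum_{p\in S}g_p(Q),$$
with the following choices.

- If $\kappa=k$, take $q=d-r$, $A=M^TM$ and $g_p(Q)=x_p^TQx_p$. Then $S$ is the set of outliers and the subspace is $\ker Q$.
- Otherwise take $q=r$, $A=0$ and $g_p(Q)=x_p^TQx_p-\|x_p\|^2$. Then $S$ is the set of inliers and the subspace is $\operatorname{im}Q$.

In both cases $c_S(Q)$ is the total squared distance from the inliers to the subspace, so $0\le c_S\le\Omega$. Let $\operatorname{cost}(S)=\min c_S$, let $\mathsf{Opt}$ be the least cost, and put $\psi_S=c_S-\mathsf{Opt}\ge0$.

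Inequalities between functions are meant on all of $\mathcal G$. Affine functions on $\mathcal G$ form a space of dimension at most $d^2$. By Proposition 1(a), an inequality between rational affine functions is a semidefiniteness test of order at most $2^d$. It can therefore be decided exactly in time $2^{O(d)}$ times a polynomial in the bit length.

Exchanging $p$ for $p'$ gives another solution, so
$$g_{p'}-g_p\le\psi_S\qquad\text{for } p\in S,\ p'\notin S. \tag{1}$$

Let $\rho(S,S')$ be the least $\rho\ge0$ such that $\psi_S\le2\psi_{S'}+\rho^2$ and $\psi_{S'}\le2\psi_S+\rho^2$. Note that $\rho(S,S')\le\sqrt\Omega$. The following packing bound is proved in Section 2.3.

**Lemma 3.** *Let $h>0$ and $\Lambda=\log(2+\Omega/h)$. Let $\mathcal F$ be a family of solutions of cost at most $\mathsf{Opt}+4h$ such that $\rho(S,S')^2>h$ for all distinct $S,S'\in\mathcal F$. Then $|\mathcal F|\le(\kappa d)^{O(d^3)}(n\Lambda)^{O(d)}$.*

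**Theorem 1.** *PCA with Outliers can be solved deterministically in time $(\kappa d)^{O(d^3)}N^{O(d)}$, where $\kappa=\min(k,n-k)$.*

*Proof.* Fix an optimal solution $S^*$. We maintain rational numbers $h,b$ and a list $\mathcal L$ of solutions such that:

- $h\le\mathsf{Opt}-b\le2h$;
- $\mathcal L$ satisfies the assumptions of Lemma 3;
- for some $S\in\mathcal L$, the functions $c_S-b$ and $c_{S^*}-b$ are $4$-comparable.

Initially $h=\Omega$, $b=-\Omega$, and $\mathcal L$ holds one arbitrary solution. A round proceeds as follows.

1. For each $S\in\mathcal L$ and $z\notin S$, use the norm $\|f\|_S=\max_{\mathcal G}|f|/(c_S-b)$ and let $\mathcal X=\{p:\|g_p-g_z\|_S\le8\}$. Represent a set $T\subseteq\mathcal X$ by the function $\sum_{p\in T}(g_p-g_z)$. Store the empty set, and scan the elements $p\in\mathcal X$. For each previously stored $T$ with $|T|<\kappa$, store $T\cup\{p\}$ unless it is within distance $1/(32\kappa)$ of a stored set of the same size.
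2. The *candidates* are the members of $\mathcal L$ and, for each $(S,z)$, all $\kappa$-element sets $(S\setminus\mathcal X)\cup T$ with $T$ stored. Let $c_{\min}$ be their least cost. By binary search, find a multiple $b'$ of $h/4$ in $[c_{\min}-h,\ c_{\min}-3h/4]$.
3. Among the candidates of cost at most $b'+2h$, choose a maximal family $\mathcal L'$ in which no two functions $c_S-b'$ are $2$-comparable. Continue with $(h/2,b',\mathcal L')$.

We check the invariants. Let $S$ be as in the third one, and suppose first that $S\ne S^*$. For $p\in S\setminus S^*$ and $p'\in S^*\setminus S$, inequality (1) gives $-\psi_S\le g_p-g_{p'}\le\psi_{S^*}$, so $\|g_p-g_{p'}\|_S\le4$. Hence $S\triangle S^*\subseteq\mathcal X$ when $z\in S^*\setminus S$.

By induction over the scan, every $j$-element subset of $\mathcal X$ with $j\le\kappa$ is within distance $j/(32\kappa)$ of a stored $j$-element set. Applied to $S^*\cap\mathcal X$, this gives a candidate $\hat S$ with
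$$|c_{\hat S}-c_{S^*}|\le(c_S-b)/32\le(\psi_{S^*}+h)/4 .$$
If $S=S^*$, take $\hat S=S$.

It follows that $\operatorname{cost}(\hat S)\le\mathsf{Opt}+h/4$, and so $h/2\le\mathsf{Opt}-b'\le h$. Thus $\hat S$ passes the cost test, and $c_{\hat S}-b'$ is $2$-comparable with $c_{S^*}-b'$. The maximality of $\mathcal L'$ gives the third invariant. Members of $\mathcal L'$ have cost at most $\mathsf{Opt}+2h$. If two of them had $\rho^2\le h/2$, their shifted cost functions would be $2$-comparable. This gives the second invariant.

By Proposition 1(a), $\operatorname{cost}(S)$ is an eigenvalue of a symmetric integer matrix $C_S$ of order at most $2^d$ with spectrum in $[0,\Omega]$. A difference of two costs is an eigenvalue of $C_S\otimes I-I\otimes C_{S'}$. The non-zero eigenvalues of this matrix have absolute value at most $\Omega$, and their product is a non-zero integer. Hence distinct costs differ by at least $\Omega^{-4^d}$. We stop when $4h$ is smaller than this, and then every member of $\mathcal L$ is optimal.

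The number of rounds and $\Lambda$ are both $O(4^dN)$. By Proposition 2(a), each scan stores $(2\kappa)^{O(d^2)}$ sets. Lemma 3 bounds $|\mathcal L|$, and the running time follows. ∎

### 2.3 Proof of the packing bound

We write $a\lesssim b$, or $a=O_*(b)$, if $|a|\le(\kappa d)^Cb$ for an absolute constant $C$. We set $\varepsilon=(\kappa d)^{-C_0}$ for a sufficiently large absolute constant $C_0$. Hidden constants never depend on $C_0$.

Assume $|\mathcal F|\ge2$. We first attach to each solution a label that mentions $O(d)$ input points. We then show that few solutions share a label.

**The structure of one solution.** Fix $S\in\mathcal F$ and write $\psi=\psi_S$. Let $S^\circ\in\mathcal F\setminus\{S\}$ minimize $\rho(S,S^\circ)$, and let $\eta$ be the largest power of two not exceeding this minimum. Then $h/4<\eta^2\le\Omega$ and $\min\psi\le16\eta^2$. Choose $z\in S^\circ\setminus S$ and put
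$$\gamma_p=g_p-g_z,\qquad E_p=x_px_p^T-x_zx_z^T .$$
Thus $\gamma_p(Q)$ is $\langle E_p,Q\rangle$ plus a constant, and we extend it to all matrices by this formula. We have
$$\gamma_p\ge-\psi\quad(p\in S),\qquad \gamma_p\le3\psi+4\eta^2\quad(p\notin S). \tag{2}$$
The first inequality is (1). For the second, apply (1) twice through an element of $S\setminus S^\circ$ to get $\gamma_p\le\psi+\psi_{S^\circ}$.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A_S=A-\sum_{p\in S}x_px_p^T$, with orthonormal eigenvectors $v_1,\dots,v_d$. We call $W=\{1,\dots,q\}$ and $U=\{q+1,\dots,d\}$ the two *sides*. Write $P_J=\sum_{s\in J}v_sv_s^T$ and $P=P_W$. With $\theta=(\lambda_q+\lambda_{q+1})/2$, expanding $\langle A_S-\theta,Q-P\rangle$ gives
$$\psi(Q)=\psi(P)+\sum_s|\lambda_s-\theta|\,\|(Q-P)v_s\|^2 . \tag{3}$$
Put $\ell_s=|\lambda_s-\theta|+\eta^2\le2\Omega$. Let $\mu_s$ be the least power of two with $\mu_s^2\ge\ell_s$, and let $K=\sum_s\mu_sv_sv_s^T$. The smallest $\mu_s$ is $\mu_q=\mu_{q+1}$. By (3),
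$$\tfrac14\|(Q-P)K\|^2-d\eta^2\le\psi(Q)-\psi(P)\le\|(Q-P)K\|^2,\qquad 0\le\psi(P)\le16\eta^2. \tag{4}$$
Entries of symmetric matrices are taken in the basis $(v_s)$. We put $\zeta_s=v_s^Tx_z$.

The *weight* $w_p$ of $p\in S$ is the least power of two such that $w_p\ge\eta$ and $\gamma_p(P_J)\le7\psi(P_J)+w_p^2$ for all $q$-element sets $J$. Since $\gamma_p\le\Omega$, we have $w_p\le2\sqrt\Omega$. We omit the subscript $p$ when it is clear.

**Claim 1.** *For every $p\in S$,*
$$|E_{ij}|\lesssim w(\mu_i+\mu_j+w)\quad\text{if $i,j$ are on opposite sides}, \tag{5}$$
$$|E_{st}|\lesssim(\mu_s+w)(\mu_t+w)\quad\text{for all } s,t. \tag{6}$$

*Proof.* Let $\bar Q$ be the diagonal part of $Q\in\mathcal G$. It is a convex combination of the $P_J$ with $|J|=q$, and $\psi(\bar Q)=\psi(Q)$. The rows of a Sylvester–Hadamard matrix give fewer than $2d$ diagonal sign matrices $\Theta$, including $I$, such that $\bar Q$ is the average of the $\Theta Q\Theta$. Since $\psi+\gamma\ge0$ on $\mathcal G$,
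$$(\psi+\gamma)(Q)\le2d\,(\psi+\gamma)(\bar Q)\le2d\,(8\psi(Q)+w^2).$$
Hence $|\gamma|\lesssim\psi+w^2$.

Take unit vectors $u\in\ker P$ and $y\in\operatorname{im}P$, and replace $y$ in $P$ by $y\cos\varphi\pm u\sin\varphi$. Using both signs and (4), we obtain
$$|\sin2\varphi|\,|u^TEy|+\sin^2\!\varphi\,|u^TEu-y^TEy|\lesssim w^2+\sin^2\!\varphi\,(\|Ku\|^2+\|Ky\|^2).$$
The choice $u=v_i$, $y=v_j$, $\sin\varphi=w/(2(\mu_i+\mu_j+w))$ gives (5). The choice $\varphi=\pi/2$ gives $|u^TEu-y^TEy|\lesssim w^2+\|Ku\|^2+\|Ky\|^2$.

In particular, $E_{q,q+1}$ and $E_{qq}-E_{q+1,q+1}$ are $O_*(\mu_q^2+w^2)$. The form of $E$ implies $E_{qq}E_{q+1,q+1}\le E_{q,q+1}^2$, so both diagonal entries obey the same bound. Comparing with $v_q$ or $v_{q+1}$ now gives $|v^TEv|\lesssim\|(K+w)v\|^2$ for all $v$ in $\ker P$ or in $\operatorname{im}P$. Polarization gives (6) on each side, and (5) gives it across the sides. ∎

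Replacing $x_p$ by $-x_p$ does not affect $g_p$ or $E_p$. When working with $S$, we choose the sign of each $x_p$, $p\in S$, so that
$$\alpha_p:=\|(K+w_p)^{-1}(x_p-x_z)\|\ \le\ \beta_p:=\|(K+w_p)^{-1}(x_p+x_z)\| .$$
Then $(K+w)^{-1}x_p$ and $(K+w)^{-1}x_z$ have norm at most $\beta$. For any vectors $x,y$, the norm $\|xx^T-yy^T\|$ is within a factor $\sqrt2$ of $\|x-y\|\,\|x+y\|$. So (6) gives $\alpha\beta\lesssim1$, and hence $\alpha\lesssim1$.

Let $f_p$ be the projection of $x_p-x_z$ onto the span of the $v_s$ with $\mu_s\le w_p$. Put $\tilde x_p=x_p-f_p$ and $\tilde E_p=\tilde x_p\tilde x_p^T-x_zx_z^T$. With $\bar x=x_p-f/2$,
$$E-\tilde E=f\bar x^T+\bar xf^T,\qquad\|f\|\le2w\alpha,\qquad\|(K+w)^{-1}\bar x\|\le2\beta . \tag{7}$$
Thus $\tilde E$ also satisfies (5). Moreover, $\tilde E_{ij}=0$ when $\mu_i,\mu_j\le w$. Therefore
$$|\tilde E_{ij}|\lesssim w(\mu_i+\mu_j)\quad\text{if $i,j$ are on opposite sides}. \tag{8}$$

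We now choose the points for the label. Pick signs $\sigma_{p,s}\in\{\pm1\}$ with $\sigma_{p,s}(v_s^T\tilde x_p)\zeta_s\ge0$, and let
$$\chi_p=(\tilde x_p,\sigma_{p,1},\dots,\sigma_{p,d})\in\mathbb R^{2d}.$$
Let $B\subseteq S$ consist of the indices of a spanner of $\{\chi_p/w_p\}_{p\in S}$ and of a spanner of $\{\chi_p/\sqrt{w_p}\}_{p\in S}$. Then $|B|\le4d$.

For $p\in S$, let $j\ge0$ be the least integer with $2^j\ge\beta_p$. Call $2^j(x_p-x_z)$ and $2^{-j}(x_p+x_z)$ the *factors* of $p$, and give them weight $w_p$. Each factor $y$ satisfies $\|(K+w_p)^{-1}y\|\lesssim1$. Let $\Gamma$ be a sufficiently large fixed power of $\kappa d$, chosen before $\varepsilon$.

**Claim 2.** *One can select at most $3d$ factors so that, for every $p\in S$ and every unit vector $v$,*
$$|v^TE_pv|\lesssim\Gamma^{-1}\|Kv\|^2+\Gamma\Big(w_p^2+\sum_y(v^Ty)^2\Big).$$
*The sum is over the selected factors of weight at most $w_p$. The hidden constant does not depend on $\Gamma$.*

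*Proof.* For a factor $y$ of weight $w$, let $\bar y$ be its projection onto the span of the $v_s$ with $\mu_s>w$. Then $\|y-\bar y\|\lesssim w$ and $\|K^{-1}\bar y\|\lesssim1$. So the sum of all $\bar y\bar y^T$ is at most $(\Gamma-1)K^2$ in the semidefinite order.

Scan the factors by increasing weight $w$, maintaining
$$H=\Gamma^{-2}K^2+w^2+\sum_{y\text{ selected}}\bar y\bar y^T .$$
Select $y$ if $\bar y^TH^{-1}\bar y>\Gamma$. Since $H-w^2\preceq\Gamma K^2$, the ratio $\det H/\det(\Gamma K^2+w^2)$ lies in $[\Gamma^{-3d},1]$ and does not decrease when $w$ grows. Each selection multiplies it by more than $\Gamma$, so there are at most $3d$ selections.

After $y$ is scanned, we have $\bar y\bar y^T\preceq\Gamma H$. The claim follows because $v^TE_pv$ is the product of the inner products of $v$ with the two factors of $p$. ∎

**Labels.** Let $\pi_s$ be the least power of two that is at least $|\zeta_s|+\eta$. The label of $S$ records:

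- $z$, $\eta$, all $\mu_s$ and $\pi_s$, and each $\ell_s$ up to a factor $1.1$;
- the coordinates of each $v_s$ up to $\varepsilon/d$, and each $\zeta_s$ up to $\varepsilon\pi_s$;
- the set $B$ and, for $p\in B$, the weight $w_p$ and each entry $(E_p)_{ij}$, $i\in U$, $j\in W$, up to $\varepsilon w_p(\mu_i+\mu_j+w_p)$;
- the selected factors, as vectors, with their weights.

Call $\eta$, $\sqrt\Omega$, and all $\mu_s$ and $\pi_s$ the *critical scales*. Consider the solutions that agree in the data above. For each critical scale $\nu$, apply Lemma 1 with $\delta=\varepsilon^2/2$ to their functions $\psi_S+\nu^2$, and also to their matrices $K^2+\nu^2$. Add all these colors to the label.

A label contains $O(d)$ indices of points, $O(d)$ scales with $O(\Lambda)$ possible values each, and $O(d^3\log(\kappa d))$ further bits. So there are $(\kappa d)^{O(d^3)}(n\Lambda)^{O(d)}$ labels. It remains to show that a *class*, meaning the set of solutions with one label, has size $(\kappa d)^{O(d^3)}$.

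**Two solutions in one class.** Let $S\ne S'$ be in one class. Primes denote the objects of $S'$. Put
$$\rho=\rho(S,S')\ge\eta,\qquad D=P'-P,\qquad R_{st}=v_s^Tv'_t .$$
Then $\|R-I\|\le\varepsilon$ and $\|D\|\le2\varepsilon$. For each critical scale $\nu$,
$$\rho<\varepsilon\nu\quad\text{or}\quad\rho>\nu/\varepsilon. \tag{9}$$
Indeed, if $\rho\le\nu/\varepsilon$, then $\psi+\nu^2$ and $\psi'+\nu^2$ are $(1/\delta)$-comparable. They are then $(1+\delta)$-comparable, so $\rho^2\le\delta\nu^2$. Also, (2) for $S'$ gives
$$\gamma_p\le6\psi+7\rho^2\quad\text{and}\quad w_p\le6\rho\qquad\text{for } p\in S\setminus S'. \tag{10}$$

**Claim 3.** *The following bounds hold for $\Delta=\rho$ and all $s$:*
$$\|DK\|+\|DK'\|\lesssim\Delta,\qquad\|Kv'_s\|+\|K'v_s\|\lesssim\mu_s+\Delta. \tag{11}$$
*Whenever they hold for some $\Delta\ge\eta$, we have $\rho\lesssim\Delta$ and, for all $s,t$,*
$$|(R-I)_{st}|\max(\mu_s,\mu_t)\lesssim\Delta+\varepsilon\min(\mu_s,\mu_t). \tag{12}$$

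*Proof.* Since $\psi(P')\le2\psi'(P')+\rho^2\lesssim\rho^2$, inequality (4) gives $\|DK\|\lesssim\rho$. Given $s$, let $s^*\in\{q,q+1\}$ be on the opposite side, and let $Q_s=P'_{W\triangle\{s,s^*\}}$. Then $\psi'(Q_s)\lesssim\mu_s^2$, and (4) gives
$$\|Kv'_s\|^2+\|Kv'_{s^*}\|^2=\|(Q_s-P')K\|^2\lesssim\psi(Q_s)+\eta^2+\|DK\|^2. \tag{13}$$
Together with $\psi\le2\psi'+\rho^2$ and symmetry, this proves (11) for $\Delta=\rho$.

Now assume (11). If $\mu_s=\mu_t$, then (12) follows from $\|R-I\|\le\varepsilon$. By symmetry we may thus assume $\mu_t\ge2\mu_s$. If $\mu_s\le\Delta$, then $\mu_t|R_{st}|\le\|K'v_s\|\lesssim\Delta$. If $\mu_s>\Delta$, then $K^2+\mu_s^2$ and $K'^2+\mu_s^2$ are $O_*(1)$-comparable by (11). They have the same color, so they are $(1+\varepsilon)$-comparable. Hence
$$(\mu_t^2-\mu_s^2)|R_{st}|=|v_s^T(K'^2-K^2)v'_t|\lesssim\varepsilon\mu_s\mu_t,$$
which proves (12).

Finally,
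$$(Q-P')v'_t=(Q-P)v_t+\sum_s(R-I)_{st}(Q-P)v_s-Dv'_t .$$
After multiplication by $\mu_t$, the last two terms have norm $O_*(\Delta+\varepsilon\|(Q-P)K\|)$. We use (3), (4), $\ell'_t\le1.1\ell_t$ and $(a+b)^2\le1.5a^2+3b^2$ to get
$$\psi'\le1.65\,\psi+O_*(\Delta^2+\varepsilon^2\psi)\le2\psi+O_*(\Delta^2).$$
By symmetry, $\rho\lesssim\Delta$. ∎

Unless stated otherwise, we use (11) and (12) with $\Delta=\rho$. If $s,t$ are on opposite sides, then $R_{st}=\pm v_s^TDv'_t$, so
$$|R_{st}|\max(\mu_s,\mu_t)\lesssim\rho. \tag{14}$$

The matrix $DE_pD$ measures the curvature of $\gamma_p$ between $P$ and $P'$. We bound it first for $p\in B$, and then use the spanners to reach the other elements.

**Claim 4.** *If $p\in B$ and $w_p\le\rho/\varepsilon$, then $\|DE_pD\|\lesssim\varepsilon w_p\rho$.*

*Proof.* Apply Proposition 1(b), and note that $\mathsf s_a\le2\varepsilon$. We have $(I-P)Dy_a=\mathsf c_a\mathsf s_au_a$, and $K$ commutes with $P$. So by (11), the coordinates $\hat u_i=v_i^Tu_a$, $i\in U$, satisfy
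$$|\hat u_i|\lesssim1,\qquad(\mu_i+w)|\hat u_i|\lesssim\rho/\mathsf s_a .$$
Since $u'_a=(I-P')u_a/\mathsf c_a$, its coordinates in the primed basis are $\hat u'_i=\mathsf c_a^{-1}\sum_{s\in U}R_{si}\hat u_s$ for $i\in U$. By (12), the differences $\hat u'_i-\hat u_i$ satisfy the two displayed bounds with an extra factor $\varepsilon$. The same statements hold for $y_a$ and $y'_a$.

Put $\tau_{ab}=w\rho/\min(\mathsf s_a,\mathsf s_b)$. The entries $E_{ij}$ satisfy (5) in both bases, and the label says that they differ by at most $\varepsilon w(\mu_i+\mu_j+w)$. Therefore
$$|u_a^TEy_b|\lesssim\tau_{ab},\qquad|u_a'^TEy'_b-u_a^TEy_b|\lesssim\varepsilon\tau_{ab}.$$
Substituting the formulas for $u'_a$ and $y'_b$ gives
$$|\mathsf c_a\mathsf s_b\,u_a^TEu_b-\mathsf s_a\mathsf c_b\,y_a^TEy_b|\lesssim\varepsilon\tau_{ab}.$$
Adding the same expression with $a$ and $b$ exchanged gives
$$(\mathsf c_a\mathsf s_b+\mathsf s_a\mathsf c_b)\,|u_a^TEu_b-y_a^TEy_b|\lesssim\varepsilon\tau_{ab}.$$
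Thus $\mathsf s_a\mathsf s_b(u_a^TEu_b-y_a^TEy_b)$ and $\mathsf s_a\mathsf s_b\,u_a^TEy_b$ are both $O_*(\varepsilon w\rho)$.

In the basis $(u_a),(y_a)$, the matrix $|D|E|D|$ is therefore within $O_*(\varepsilon w\rho)$ of a symmetric block matrix $G\oplus G$. Every eigenvalue of $G\oplus G$ occurs at least twice. But $|D|E|D|$ has at most one positive and at most one negative eigenvalue. By Weyl's inequality, $\|G\|\lesssim\varepsilon w\rho$. The claim follows, since $DED$ and $|D|E|D|$ have the same norm. ∎

**Claim 5.** *For every $p\in S\setminus S'$,*
$$\langle E_p,D\rangle=2\sum_{i\in U,\,j\in W}(E_p)_{ij}D_{ij}+O_*(\varepsilon w_p\rho).$$
*In particular, $|\langle E_p,D\rangle|\lesssim w_p\rho$.*

*Proof.* By (7) and (11), every $p\in S$ with $w\le\rho/\varepsilon$ satisfies
$$\|D(E-\tilde E)D\|\lesssim\varepsilon w\alpha\cdot(\rho+\varepsilon w)\beta\lesssim\varepsilon w\rho. \tag{15}$$
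We first show that every $p\in B$ satisfies
$$\|D(\tilde x_p-x_z)\|\cdot\|D(\tilde x_p+x_z)\|\lesssim\varepsilon w\rho. \tag{16}$$
For $w\le\rho/\varepsilon$, this follows from (15) and Claim 4. For $w>\rho/\varepsilon$, the first norm is at most $2\alpha\|DK\|\lesssim\rho\alpha$, because $\tilde x_p-x_z$ involves only the $v_s$ with $\mu_s>w$. The second is at most $2\beta\|D(K+w)\|\lesssim\varepsilon w\beta$. Now use $\alpha\beta\lesssim1$.

Next we determine which of the two norms in (16) is small. Choose $i$ to maximize $|v_i'^TDx_z|$, and put $o=Dv'_i$ and $\bar\mu=\mu_i+\rho/\varepsilon$. The vector $o$ is spanned by the $v_s$ on the side opposite to $i$, and
$$\|Dx_z\|\lesssim|o^Tx_z|,\qquad\|Ko\|\lesssim\rho,\qquad\|o\|\lesssim\rho/\bar\mu .$$
Also $\pm o^Tx_z=\zeta'_i-\zeta_i-\sum_s(R-I)_{si}\zeta_s$, where $s$ runs over the side of $i$. By the label and (12), some $s$ on that side satisfies
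$$|o^Tx_z|\lesssim\varepsilon\eta+\varepsilon|\zeta_s|\frac{\bar\mu}{\bar\mu+\mu_s}. \tag{17}$$
Fix this $s$, which does not depend on $p$. Put $\tilde e_p=\tilde x_p-\sigma_{p,s}x_z$. We claim that, for $p\in B$,
$$\|D\tilde e_p\|\,\|Dx_z\|\lesssim\varepsilon w_p\rho,\qquad\|D\tilde e_p\|^2\lesssim\varepsilon w_p\rho. \tag{18}$$

If $\sigma_{p,s}(o^T\tilde x_p)(o^Tx_z)\ge0$, then $\|D(\tilde x_p+\sigma_{p,s}x_z)\|\ge|o^Tx_z|$. This norm then bounds both $\|Dx_z\|$ and $\|D\tilde e_p\|$ up to a factor $O_*(1)$, and (18) follows from (16).

Otherwise there is no cancellation in $v_s^T\tilde Eo=(v_s^T\tilde x_p)(o^T\tilde x_p)-\zeta_s\,o^Tx_z$. By (8),
$$|\zeta_s|\,|o^Tx_z|\le|v_s^T\tilde Eo|\lesssim w(\mu_s\|o\|+\|Ko\|)\lesssim w\rho\,\frac{\bar\mu+\mu_s}{\bar\mu}.$$
With (17), this gives $\|Dx_z\|^2\lesssim\varepsilon w\rho$. The two norms in (16) differ by at most $2\|Dx_z\|$, so (18) holds again.

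The vector $\tilde e_p$ is a fixed linear function of $\chi_p$. Hence the two spanners extend the two bounds in (18) to every $p\in S$. This gives $\|D\tilde E_pD\|\lesssim\varepsilon w_p\rho$. For $p\in S\setminus S'$, we deduce $\|DE_pD\|\lesssim\varepsilon w_p\rho$ from (10) and (15).

The two diagonal blocks of $D$ add up to $(I-2P)D^2$, and $|D|$ commutes with $P$. They contribute $\operatorname{tr}\big((I-2P)|D|E|D|\big)=O_*(\varepsilon w\rho)$ to $\langle E,D\rangle$. This proves the formula. The last assertion follows from (5), (10) and (11). ∎

**Claim 6.** *Let $w$ be the largest weight of an element of $S\triangle S'$, each taken in the solution that contains it. Then $\rho\lesssim w$.*

*Proof.* Put $\Delta=\sqrt{w\rho}$, so that $\eta\le\Delta$ and $w\lesssim\Delta$. By Claim 3, it suffices to verify (11) for this $\Delta$. We have
$$A_S-A_{S'}=\sum_{p\in S'\setminus S}E_p-\sum_{p\in S\setminus S'}E_p .$$
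By (4), and by Claim 5 applied to both solutions,
$$\|DK\|^2+\|DK'\|^2\lesssim\eta^2+\langle A_S-A_{S'},D\rangle\lesssim\Delta^2 .$$

Let $\Upsilon$ be the left-hand side of (13). We use the identity
$$\psi(Q_s)=\psi(P')+\psi'(Q_s)-\psi'(P')+\langle A_S-A_{S'},Q_s-P'\rangle .$$
The first three terms are $O_*(\mu_s^2+\Delta^2)$. The last is a signed sum of the numbers $v_t'^TE_pv'_t$ with $t\in\{s,s^*\}$ and $p\in S\triangle S'$.

For $p\in S'\setminus S$, these numbers are $O_*(\mu_s^2+w^2)$ by (6). For $p\in S\setminus S'$, apply Claim 2. Each selected factor $y$ that occurs there is also a factor for $S'$ with the same weight, so $|v_t'^Ty|\lesssim\mu_s+w$. Thus (13) gives
$$\Upsilon\lesssim\Gamma^{-1}\Upsilon+\Gamma(\mu_s^2+\Delta^2),$$
with a hidden constant independent of $\Gamma$. Since $\Gamma$ is sufficiently large, the first term can be absorbed, and $\|Kv'_s\|\lesssim\mu_s+\Delta$. The bound on $\|K'v_s\|$ is symmetric. ∎

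**The size of a class.** We now apply Lemma 2 between consecutive critical scales.

**Claim 7.** *Let $\nu<\nu^+$ be consecutive critical scales. Let $\mathcal H$ be a subfamily of a class such that $\nu/\varepsilon<\rho(S,S')<\varepsilon\nu^+$ for all distinct $S,S'\in\mathcal H$. Then $|\mathcal H|\le(\kappa d)^{O(d^2)}$.*

*Proof.* Let $F=\{s:\mu_s\le\nu\}$, so that $\mu_s\ge\nu^+$ for $s\notin F$. Map $S$ to $\mathbf u_S=(P_{U\setminus F},P_{W\setminus F})$. On pairs of symmetric matrices, use the norm
$$\|(X,Y)\|_0=\|(K_0+\nu^+)X\|+\|(K_0+\nu^+)Y\|,$$
where $K_0$ is the matrix $K$ of a fixed member of $\mathcal H$. By (11), using another member changes this norm by a factor $O_*(1)$.

Write $(X,Y)=\mathbf u_{S'}-\mathbf u_S$. The number $v_s^TXv'_t$ is $\pm R_{st}$ if exactly one of $s,t$ lies in $U\setminus F$, and is zero otherwise. In the first case, either $s,t$ are on opposite sides or one of them is in $F$. The same holds for $Y$ with $W$ in place of $U$. So (12) and (14) give
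$$\|\mathbf u_S-\mathbf u_{S'}\|_0\lesssim\rho. \tag{19}$$

For $p\in S\in\mathcal H$, we construct a functional $\xi_{p,S}$ of norm $O_*(1)$ such that
$$\xi_{p,S}(\mathbf u_S-\mathbf u_{S'})\ge w_p-O_*(\varepsilon\rho)\qquad\text{for all } S'\in\mathcal H\text{ with }p\notin S'. \tag{20}$$
If $w\le\nu$, or if there is no such $S'$, take $\xi_{p,S}=0$. Otherwise $\eta\le\nu<w\le6\rho<\nu^+$.

By the minimality of $w$, some $q$-element set $J_0$ has $\gamma(P_{J_0})>7\psi(P_{J_0})+w^2/4$. By (10), $\psi(P_{J_0})<7\rho^2$, so (3) forces $J_0\triangle W\subseteq F$. We choose a set $J$ according to two cases.

*Case 1: $\pi_s\ge\nu^+$ for some $s\in F$.* Put $J=J_0$. By (2), $\gamma(P'_J)\le O_*(\nu^2)$. In this case $\nu^+/4\le|\zeta_s|\le2w\beta$, so $\alpha\lesssim w/\nu^+$.

*Case 2: $\pi_s\le\nu$ for all $s\in F$.* Put $J=W\cup F$. Since $E_{ss}\ge-\zeta_s^2$, we have $\gamma(P_J)\ge\gamma(P_{J_0})-d\nu^2$. The set $F$ is empty or contains $q$. Hence there is $Q\in\mathcal G$ with $P'_{W\setminus F}\preceq Q\preceq P'_J$ and $Qx_p=P'_Jx_p$. By (2) and (3), $\gamma(P'_J)\le\gamma(Q)\le O_*(\nu^2)$.

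Since $\nu^2\le\varepsilon w\rho$, in both cases
$$\gamma(P'_J)-\gamma(P_J)\le-w^2/4+O_*(\varepsilon w\rho). \tag{21}$$
With $E'_{ss}=v_s'^TEv'_s$, the left-hand side equals
$$\langle E,D\rangle+\sum_{s\in J\setminus W}(E'_{ss}-E_{ss})-\sum_{s\in W\setminus J}(E'_{ss}-E_{ss}). \tag{22}$$
Call a quantity *almost linear* if, up to an error $O_*(\varepsilon w\rho)$, it is the value at $(X,Y)$ of a functional of norm $O_*(w)$ that depends only on $S$ and $p$.

The term $\langle E,D\rangle$ is almost linear. To see this, modify the sum in Claim 5 as follows.

- If $j\notin F$, replace $D_{ij}$ by $Y_{ij}$.
- If $j\in F$ and $i\notin F$, replace $D_{ij}$ by $-X_{ij}$.
- If $i,j\in F$, replace $D_{ij}$ by $0$.

In the first two cases, the difference is a signed sum of terms $R_{it}R_{jt}$ with $t\in F\setminus\{i,j\}$. Here both factors have absolute value at most $\varepsilon$, and $\|Kv'_t\|\lesssim\rho$. In the third case, the difference is at most $2\varepsilon$. In each case the difference times $\mu_i+\mu_j+w$ is $O_*(\varepsilon\rho)$. So (5) bounds both the total error and the norm of the functional.

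For the other terms of (22), let $e_t=v_t^T(x_p-x_z)$ and $e'_t=v_t'^T(x_p-x_z)$. Then $|e_t|\le2w\alpha$ for $t\in F$, and $|e_t|\le2\mu_t\alpha$ for $t\notin F$. For $s\in F$ and $t\notin F$,
$$(X+Y)_{st}=-\sum_{m\in F}R_{sm}R_{tm}=-R_{ts}+O_*(\varepsilon\rho/\mu_t).$$
It follows that, for $s\in F$,
$$e'_s-e_s=-\sum_{t\notin F}(X+Y)_{st}\,e_t+O_*(\varepsilon\rho\alpha),\qquad|e'_s-e_s|\lesssim\rho\alpha .$$
Now expand
$$E'_{ss}-E_{ss}=2(\zeta_s+e_s)(e'_s-e_s)+2e'_s(\zeta'_s-\zeta_s)+(e'_s-e_s)^2 .$$
The first term is almost linear, since $|\zeta_s+e_s|\le2w\beta$ and $\alpha\beta\lesssim1$. The second is $O_*(\rho\alpha\cdot\varepsilon(w\beta+\eta))=O_*(\varepsilon w\rho)$. In Case 1, the third is $O_*(\rho^2w^2/(\nu^+)^2)=O_*(\varepsilon w\rho)$. In Case 2, the set $W\setminus J$ is empty, so the third term enters (22) only with a positive sign.

Thus (22) is bounded below by an almost linear quantity. Let $\xi_{p,S}$ be its functional multiplied by $4/w$. Then (21) gives (20).

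Apply (20) to the element given by Claim 6. Since $\varepsilon$ is sufficiently small, this yields $\rho\lesssim\|\mathbf u_S-\mathbf u_{S'}\|_0$. In particular, the points $\mathbf u_S$ are distinct. By (19), (20) and Claim 6, the assumptions of Lemma 2 hold with $C=O_*(1)$, $\delta=O_*(\varepsilon)$ and $m\le2d^2$. The claim follows. ∎

For a critical scale $\nu$, the relation $\rho(S,S')<\nu$ is an equivalence relation on a class. Indeed, two steps of it give $4$-comparable functions $\psi+\nu^2$, and the coloring then gives $\rho<\varepsilon\nu$.

We obtain at most $2d+2$ nested partitions of the class. The finest, at $\nu=\eta$, consists of singletons. The coarsest has one part, by (9) and $\rho\le\sqrt\Omega$. Within a part, choose one representative from each part of the next finer partition. By (9), Claim 7 applies to these representatives, so there are $(\kappa d)^{O(d^2)}$ of them.

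Hence a class has $(\kappa d)^{O(d^3)}$ members. This completes the proof of Lemma 3. ∎

## 3 ETH lower bound

ETH asserts that, for some $\delta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$. It implies that no algorithm decides whether a graph $G$ has a clique on $t$ vertices in time $f(t)|V(G)|^{o(t)}$, for any computable $f$ [5]. The reduction of [10] discards almost all points that represent edges, so it does not exclude algorithms with a factor $f(k,d)$. In our reduction, the discarded points are the edges of the clique.

**Theorem 2.** *Unless ETH fails, PCA with Outliers cannot be solved in time $f(k,d)N^{o(d)}$ for any computable function $f$. This holds even for $k\le d^2$.*

*Proof.* Let $G$ have vertices $1,\dots,n_0$ and $m\ge\binom t2$ edges, where $t\ge3$. Set
$$d=2t,\quad r=t+1,\quad k=\tbinom t2,\quad Y=dn_0^d,\quad\delta=(tY^2)^{-t},\quad R=16kY^3/\delta .$$
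Assign to a vertex $v$ the vector $(1,v,\dots,v^{d-1})$. Any $2t$ or fewer of these vectors are linearly independent. For an edge $e$, let $y_e$ be the difference of the vectors of its ends, so that $1\le\|y_e\|\le Y$. Create the point $x_e=\lfloor R/\|y_e\|\rfloor\,y_e$. Its norm lies in $[R-Y,R]$.

We add short points that make the data isotropic. Let $c=dmR^2$. The integer matrix $cI-\sum_ex_ex_e^T$ is diagonally dominant. Hence it is a sum of at most $d^2$ terms $a\,uu^T$, where $u$ has the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$, and $a$ is an integer in $[0,c]$. Write each $a$ greedily as a sum of $O(dm+\log R)$ squares $b^2$ of integers $0<b\le R/4$, and create the points $bu$. These points have squared norm at most $R^2/8$.

The construction takes polynomial time, and the resulting matrix satisfies $M^TM=cI$. The cost of discarding a set $S$ is therefore $(t-1)c-\operatorname{val}(S)$, where
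$$\operatorname{val}(S)=\max_Q\sum_{p\in S}\|Qx_p\|^2$$
and $Q$ ranges over orthogonal projectors of rank $t-1$.

If $S$ is the edge set of a clique on $t$ vertices, its points span at most $t-1$ dimensions. Then $\operatorname{val}(S)\ge k(R-Y)^2\ge kR^2-2kRY$.

We show that every other $k$-element set has $\operatorname{val}(S)\le kR^2-4kRY$. If $S$ contains a short point, then $\operatorname{val}(S)\le kR^2-7R^2/8$, which suffices. So let $S$ consist of edges. A simple graph whose spanning forest has at most $t-1$ edges has at most $\binom t2$ edges, with equality only if they form a clique on $t$ vertices. Hence $S$ contains a forest with $t$ edges.

This forest has at most $2t$ vertices, so its vectors $y_e$ are linearly independent. Their Gram matrix has determinant at least $1$ and eigenvalues at most $tY^2$, so its least eigenvalue is at least $\delta$. Each $x_e$ is $y_e$ times a number that is at least $R/(2Y)$. Thus the total squared distance from these $t$ points to any $(t-1)$-dimensional subspace is at least $\delta R^2/(4Y^2)=4kRY$, as required.

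Consequently, if $G$ has a clique on $t$ vertices, then every optimal set of $k$ outliers is the edge set of such a clique. Since $N$ is polynomial in $n_0$, an algorithm with running time $f(k,d)N^{o(d)}$ would decide the clique problem in time $f'(t)n_0^{o(t)}$. This contradicts ETH. ∎

The clique problem is W[1]-hard, so the same reduction gives the following.

**Corollary 1.** *PCA with Outliers is W[1]-hard parameterized by $k+d$.*
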